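# Facility Location with Hierarchical Facility Costs Is NP-Hard to Approximate Within 1.534

Claude

*Autonomous unpublished manuscript*

## Abstract

Svitkina and Tardos gave a $(4.237+\epsilon)$-approximation for metric facility location in which all facilities share one hierarchical cost function. The best previous lower bound we know of is $1.463$, inherited from uncapacitated facility location, where it is now known to be tight. We show that the hierarchical problem is NP-hard to approximate within any constant below $1.5347\ldots$, the root of $\alpha=1+2\exp(e^{-\alpha}-\alpha)$. The depth of the cost tree is a constant that depends on the target ratio. With only two levels of costs, one for opening facilities and one for installing services, we obtain hardness $1.475$. Both bounds also hold unconditionally for the integrality gap of the configuration LP. Finally, unless P = NP, a polynomial-time algorithm for trees of arbitrary depth that loses nothing on the facility cost must lose a factor of more than $2.06$ on the connection cost.

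## 1 Introduction

In metric uncapacitated facility location (UFL), we open some facilities at given prices and connect every client to an open one. The objective is the total price plus the total distance. The approximability of this problem is now understood. Guha and Khuller [5] proved a lower bound of $\alpha_*=1.463\ldots$, the root of $\alpha=1+2e^{-\alpha}$, and recent algorithms attain it [6, 11].

Svitkina and Tardos [15] studied an extension in which a facility pays for the services that its clients need, and the services form a hierarchy. When all facilities have the same costs, their local search achieves a ratio of $4.237+\epsilon$ at any depth. It is natural to ask whether this ratio can be brought all the way down to $\alpha_*$. In this paper we show that it cannot, unless P = NP.

**Our results and methods.** We work with the model of [15].

**Definition 1.1** *An instance of* facility location with hierarchical facility costs *consists of facilities $\mathcal F$, clients $\mathcal D$, a metric $\mathrm{dist}$ on $\mathcal F\cup\mathcal D$, and a rooted tree with non-negative node costs whose leaves are the clients. A solution assigns each client to a facility. A facility pays for every node of the tree that is one of its clients or an ancestor of one. The goal is to minimize the sum of these payments (the facility cost) plus the sum of the distances from clients to their facilities (the connection cost).*

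An algorithm is a *$(\gamma,\beta)$-approximation* if, for every solution with facility cost $F^*$ and connection cost $C^*$, its output costs at most $\gamma F^*+\beta C^*$. Let

$$\beta_h(\gamma)=1+2\exp\left(e^{-\gamma}-\gamma\right).$$

Our main result (Theorem 4.6) is that, unless P = NP, there is no polynomial-time $(\gamma,\beta)$-approximation with $\gamma\ge1$ and $\beta<\beta_h(\gamma)$. The hard instances have constant depth, depending on $\gamma$ and $\beta$. The function $\beta_h$ is decreasing, and its fixed point $\alpha_h=1.5347\ldots$ is therefore a lower bound on the approximation ratio. For two levels of costs we prove NP-hardness of $1.475$ (Theorem 4.7). The same construction gives integrality gaps (Theorem 4.8).

Here is the intuition. In the instances of Guha and Khuller, an efficient algorithm that opens $\gamma$ times the optimal number of facilities misses an $e^{-\gamma}$ fraction of the clients. A missed client goes to a backup facility three times as far away. This adds nothing to the facility cost, since the backup is already open.

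We use the hierarchy to charge for backups. The clients that request a given service are placed in separate regions of the metric, so a missed client either needs the service installed at a backup of its own or must travel further. A solution that buys the backups and stays within a factor $\gamma$ on the service can afford well-placed facilities only at rate $\gamma-e^{-\gamma}$. A facility that does not pay for a node is unavailable throughout that node's subtree. The clients further down the tree are therefore missed with probability $\exp(-(\gamma-e^{-\gamma}))$. We repeat this at geometrically growing distances. The proof uses a potential function that gives partial credit to facilities that are nearly well placed.

**Motivation.** A facility can appear in the subtrees of many services, but the set of facilities paying for a node can only shrink as we descend the tree. This is the one constraint that the hierarchy adds to a collection of UFL instances. Our results show that it has a price, even when all facilities have the same costs.

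The case $\gamma=1$ is of separate interest. Guarantees of this kind, called Lagrangian multiplier preserving, are the usual starting point for problems with a budget on facilities. UFL has long had a $(1,2)$-approximation [7]. Since $\beta_h(1)=2.0629\ldots$, that guarantee does not extend to hierarchical costs unless P = NP.

**Related work.** Costs with two levels were introduced by Shmoys, Swamy and Levi [14] and by Ravi and Sinha [12]. If service costs vary arbitrarily between facilities, the problem contains set cover. If they depend only on the service, there is a $2.391$-approximation [14]. For identical costs, at two levels or more, we know of no earlier lower bound above $\alpha_*$.

For a general monotone submodular cost shared by all facilities, Abbasi et al. [1] gave an $O(\log\log|\mathcal D|)$-approximation, and Elmachtoub, Natura and Neuwohner [3] proved a matching lower bound in the value-oracle model. Their matroid rank functions are not hierarchical.

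For UFL, Jain, Mahdian and Saberi [7] extended the argument of [5] to the curve $\beta=1+2e^{-\gamma}$, which lies strictly below ours for every $\gamma$. Li [10] gave a $1.488$-approximation, so our main bound already separates the two problems by way of his algorithm. The separation for two levels uses the $\alpha_*$-approximation of Hajiaghayi, Mahdian and Mirrokni [6], which builds on [11].

The closest result in spirit is that of Krishnaswamy and Sviridenko [9], who separated *multilevel* facility location from UFL. That is a different problem, in which each client is routed through a sequence of facilities.

Our starting point is Feige's hardness of covering [4]. From Guha and Khuller we take the representation of sets by facilities and elements by clients, and the choice of prices from a tangent to $e^{-z}$. The new parts are the nested construction and its analysis.

**Notation.** For a solution and a node $k$, let $N(k)$ be the set of facilities that pay for $k$. Thus $N(k')\subseteq N(k)$ whenever $k'$ is a child of $k$. Distances to and between sets are minimum distances. We write $z^+=\max\{z,0\}$. We will use the inequality

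$$e^{-z}+\lambda z\ \ge\ \lambda\left(1+\ln\tfrac1\lambda\right)\qquad(z\in\mathbb R,\ \lambda>0),\tag{1}$$

whose left side is minimized at $z=\ln(1/\lambda)$.

## 2 Set systems that are hard to cover

Consider sets $S_v$, $v\in V$, over a universe $U$ of $n$ elements. We call the system *regular* if all sets have the same size $\Delta$, and each element lies in at least one and at most $\Delta$ sets. Put $r=n/\Delta$. A regular system is

- *exact* if some $r$ of its sets partition $U$;
- *$\epsilon$-resistant* if, for every $Z\subseteq V$, the sets $S_v$ with $v\in Z$ leave at least an $e^{-|Z|/r}-\epsilon$ fraction of $U$ uncovered.

The next lemma is essentially due to Feige [4]. We include a proof because we need it for all sizes of $Z$ at once.

We start from the hardness of label cover, which follows from the PCP theorem [2] and parallel repetition [13] applied to the 3SAT-5 formulas of [4]. An instance is a simple bipartite graph with sides $Y$ and $W$, regular on each side, with a surjection $\pi_{yw}:\Sigma\to\Sigma'$ for each edge. Labels $a\in\Sigma$ at $y$ and $b\in\Sigma'$ at $w$ satisfy the edge $yw$ if $\pi_{yw}(a)=b$. For every $\delta>0$ there are constant-size alphabets for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a $\delta$ fraction can.

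**Lemma 2.1** *For every fixed $\epsilon\in(0,1/4)$, it is NP-hard to distinguish exact regular systems from $\epsilon$-resistant ones.*

**Proof.** Fix a constant $\ell\ge2$. The elements are the tuples $(w,y_1,\dots,y_\ell,\sigma)$, where $w\in W$, the $y_g$ are neighbors of $w$ (not necessarily distinct), and $\sigma:\Sigma'\to\{1,\dots,\ell\}$. Let $V=Y\times\Sigma$. The element belongs to $S_{(y,a)}$ if, for some $g$, we have $y_g=y$ and $\sigma(\pi_{yw}(a))=g$.

For a uniformly random element, each $y_g$ is uniform on $Y$. The $\ell$ events defining membership in $S_{(y,a)}$ are disjoint, and each has probability $1/(\ell|Y|)$. So all sets have the same size, and $r=|Y|$. By surjectivity, every element lies in some set. Replacing each element by $|V|$ copies ensures $\Delta\ge|V|$ without changing $r$ or any covered fraction, so the system is regular.

Suppose that labels $a_y,b_w$ satisfy all edges. Then an element is covered by $S_{(y_g,a_{y_g})}$ for $g=\sigma(b_w)$. The $r$ sets $S_{(y,a_y)}$ thus cover $U$, and by their sizes they partition it.

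Now suppose that at most a $\delta$ fraction of the edges can be satisfied. Fix $Z\subseteq V$, and let $z=|Z|/r$ and $Z_y=\{a:(y,a)\in Z\}$. We may assume $z\le z_0=\ln(1/\epsilon)$, as otherwise there is nothing to prove.

Draw a random element and put $P_g=\pi_{y_gw}(Z_{y_g})$. The element is uncovered exactly when $\sigma(b)\ne g$ for all $g$ and all $b\in P_g$. If the $P_g$ are pairwise disjoint, this has probability $(1-1/\ell)^{\sum_g|P_g|}$ over the choice of $\sigma$. The expectation of $\sum_g|P_g|$ is at most $\ell z$. By Jensen's inequality, the uncovered fraction is at least

$$(1-1/\ell)^{\ell z}-\Pr[\text{the }P_g\text{ are not pairwise disjoint}].$$

For a constant $M$, the probability that some $|Z_{y_g}|$ exceeds $M$ is at most $\ell z_0/M$. Let $\eta$ be the probability that $|Z_{y_1}|,|Z_{y_2}|\le M$ and $P_1\cap P_2\neq\emptyset$.

To bound $\eta$, label each $y$ by a random member of $Z_y$. Label each $w$ by choosing a random neighbor $y'$ and projecting a fresh random member of $Z_{y'}$. Use arbitrary labels when these sets are empty. This satisfies at least an $\eta/M^2$ fraction of the edges in expectation, so $\eta\le M^2\delta$.

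The uncovered fraction is therefore at least

$$(1-1/\ell)^{\ell z}-\ell z_0/M-\ell^2M^2\delta .$$

Choosing $\ell$ large, then $M$ large, and then $\delta$ small makes this at least $e^{-z}-\epsilon$ for all $z\in[0,z_0]$. $\square$

**Lemma 2.2** *For a regular system, one can find in polynomial time injective maps $m_1,\dots,m_\Delta:V\to U$ such that, for every $v$, the sequence $m_1(v),\dots,m_\Delta(v)$ lists each element of $S_v$ once.*

**Proof.** The bipartite incidence graph has maximum degree $\Delta$, so it has a proper edge coloring with $\Delta$ colors [8], which can be found by repeated matching. Every $v$ has degree exactly $\Delta$. Let $m_d(v)$ be its neighbor along the edge of color $d$. $\square$

## 3 The construction and the cost of an exact cover

Fix a regular system, and identify $U$ with $\mathbb Z_n$. The construction has $L$ stages. Its other parameters are a rational $\kappa>0$ and rational prices $a_t,b_t\ge0$ and $c_t>0$ for $1\le t\le L$. All of these are constants. Let $q=1+\kappa$.

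### 3.1 Facilities and regions

The facilities are the tuples $(v;u_1,\dots,u_L)\in V\times\mathbb Z_n^L$. We call $v$ the *type* of the facility.

For $1\le t\le L$, a *$t$-region* is a set $Q$ of facilities obtained by fixing $u_t,\dots,u_L$. Its *index* $\mathrm{ind}(Q)$ is the value of $u_t$. The $0$-regions are the single facilities, and the only $(L+1)$-region is $\mathcal F$. Thus a $1$-region has one facility of each type. For $1\le t\le L$, each $(t+1)$-region consists of $n$ $t$-regions, one of each index.

The distance between distinct facilities is $2q^t$, where $t$ is the least number for which they share a $t$-region. Since the regions are nested, this is an ultrametric.

### 3.2 The cost tree

Each stage contributes two levels to the tree: a level of *wide* nodes, followed by a level of *narrow* nodes. Every such node $k$ has a set $X(k)$ of facilities, called its *sites*. Sites are only a device for placing the clients. Any facility may pay for any node.

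A wide node $k$ of stage $t$ has one site $x_k(Q,v)\in Q$ of type $v$ for every $t$-region $Q$ and every $v\in V$. The root is the only wide node of stage 1, and its sites are all the facilities. The rest of the tree is defined recursively.

- A wide node $k$ of stage $t$ has a narrow child $k^s$ of stage $t$ for every $s\in\mathbb Z_n$. In each $t$-region $Q$, this child has the *cluster*
$$K(k^s,Q)=\{x_k(Q,v):\ \mathrm{ind}(Q)+s\in S_v\}.$$
The set $X(k^s)$ is the union of these clusters.

- If $t<L$, the node $k^s$ has a wide child $k^{s,d}$ of stage $t+1$ for every $d\in\{1,\dots,\Delta\}$. Its site of type $v$ in a $(t+1)$-region $Q'$ is $x_k(Q,v)$, where $Q\subseteq Q'$ is the $t$-region of index $m_d(v)-s$.

Informally, a wide node holds a complete copy of the set system in each region. A narrow node keeps, in each region, only the sets containing one element. Its children assemble new copies of the system from different clusters.

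**Lemma 3.1** *(a) For a narrow node $k$ of stage $t<L$, the site sets of its wide children partition $X(k)$.*

*(b) For any wide or narrow node $k$ of stage $t$, each facility is at distance less than $2q^t$ from at most one site of $k$.*

**Proof.** In the notation of the construction, $x_k(Q,v)$ is a site of $k^{s,d}$ exactly when $m_d(v)=\mathrm{ind}(Q)+s$. By Lemma 2.2, this holds for one $d$ if $\mathrm{ind}(Q)+s\in S_v$, and for none otherwise. This proves (a).

The sites of a wide node of stage $t$ lie in distinct $(t-1)$-regions. This is immediate for the root, and follows from the injectivity of $m_d$ for the other wide nodes. Narrow nodes inherit the property from their parents. Two facilities at distance less than $2q^t$ share a $(t-1)$-region, which gives (b). $\square$

### 3.3 Clients and costs

For every narrow node $k$ of stage $t$ and every $t$-region $Q$, we create a client $j=(k,Q)$. It is a leaf of cost zero attached to $k$. We join it to each member of $K(k,Q)$ by an edge of length $q^t$, and extend the distances by shortest paths.

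Two members of this cluster are already within distance $2q^t$, so the new edges do not shorten any distance between facilities. Hence, for every facility $i$,

$$\mathrm{dist}(j,i)=q^t+\mathrm{dist}(i,K(k,Q)).\tag{2}$$

Let $J_t=n^{L+1}\Delta^{t-1}$ for $0\le t\le L$. Stage $t$ has $(n\Delta)^{t-1}$ wide nodes, and there are $n^{L-t+1}$ $t$-regions. So stage $t$ has $J_t$ clients, and it has $J_t/n=J_{t-1}/r$ pairs consisting of a wide node and a $t$-region.

In stage $t$, each wide node costs $a_t/J_{t-1}$ and each narrow node costs $b_t/J_t$. The connection cost of each client is weighted by $c_t/(J_tq^t)$.

The weights are only a convenience. To remove them, multiply all costs and weights by a common denominator of the weights, which can be taken to be $O(J_L)$. Then replace each client by as many copies as its weight, each with the same parent and the same edges. Moving all copies to the nearest facility that serves one of them increases neither part of the cost. So we may assume that copies stay together, and we have an instance of Definition 1.1 of polynomial size.

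Given a solution that assigns each client $j$ to $f(j)$, define

$$A_t=\frac1{J_{t-1}}\sum_{k\text{ wide}}|N(k)|,\qquad B_t=\frac1{J_t}\sum_{k\text{ narrow}}|N(k)|,\qquad C_t=\frac1{J_t}\sum_{j}\frac{\mathrm{dist}(j,f(j))}{q^t},$$

where all sums are over stage $t$. The cost of the solution is

$$\sum_{t=1}^L\,(a_tA_t+b_tB_t+c_tC_t).\tag{3}$$

### 3.4 Bounding the cost for an exact system

Let $\bar F=\sum_t(a_t+b_t)$ and $\bar C=\sum_tc_t$.

**Lemma 3.2** *If the set system is exact, some solution has facility cost at most $\bar F$ and connection cost $\bar C$.*

**Proof.** Let $V^*$ index $r$ sets that partition $U$. Each cluster has exactly one member with type in $V^*$, and we assign the cluster's client to that member. Then $C_t=1$.

Site sets shrink down the tree, so a facility pays for $k$ only if it is a site of $k$ with type in $V^*$. In stage $t$, a wide node has $r$ such sites per $t$-region and a narrow node has one. Hence $A_t\le1$ and $B_t\le1$. $\square$

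## 4 Resistant systems and the cost of an arbitrary solution

For Lemmas 4.1–4.5, assume that the set system is $\epsilon$-resistant, and fix any solution. We use two more quantities for each stage.

The first measures how well the wide nodes provide for the clusters below them. For a client $j=(k,Q)$ of stage $t$, let

$$\delta_j=\min\left\{2,\ \frac{\mathrm{dist}\big(N(\mathrm{parent}(k)),\,K(k,Q)\big)}{q^t}\right\},$$

and let $D_t$ be the average of $\delta_j$ over the clients of stage $t$.

The second is the potential, which measures what the narrow nodes pass on to the next stage. For a narrow node $k$ of stage $t$, give each facility $i$ the *credit*

$$h_k(i)=\left(1-\frac{\mathrm{dist}(i,X(k))}{2q^t}\right)^+ .$$

Define

$$H_t=\frac1{J_t}\sum_{k}\ \sum_{i\in N(k)}h_k(i)\qquad(1\le t\le L),$$

where $k$ ranges over the narrow nodes of stage $t$, and set $H_0=A_1$.

We first bound the cost of a stage in terms of $D_t$ and $H_t$. We then bound $D_t$ in terms of $A_t$ and $H_{t-1}$.

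### 4.1 Narrow nodes and the connection cost

**Lemma 4.1** *For every stage $t$, we have $C_t\ge1+D_t$ and*

$$C_t+2\kappa B_t\ \ge\ 1+qD_t+2\kappa H_t .$$

**Proof.** Consider a client $j=(k,Q)$ of stage $t$. Let $i=f(j)$ and $\rho=\mathrm{dist}(i,K(k,Q))/q^t$. By (2), $\mathrm{dist}(j,i)/q^t=1+\rho$. Since $i\in N(k)\subseteq N(\mathrm{parent}(k))$, we have $\rho\ge\delta_j$. Averaging gives the first inequality.

For the second, we claim that

$$\rho+2\kappa\sum_{i'\in N(k)\cap Q}\big(1-h_k(i')\big)\ \ge\ q\,\delta_j.\tag{4}$$

All terms of the sum are non-negative. If $i\notin Q$, then $\rho\ge2q\ge q\delta_j$, and (4) holds.

If $i\in Q$, then $\rho\le2$. The sites of $k$ inside $Q$ are exactly the members of $K(k,Q)$, and the other sites are at distance at least $2q^{t+1}$ from $i$. Hence $h_k(i)=1-\rho/2$. Keeping only the term $i'=i$, the left side of (4) is at least $\rho+\kappa\rho=q\rho\ge q\delta_j$.

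Now average (4) over the $J_t$ clients of the stage. The first term averages to $C_t-1$. Since the $t$-regions partition $\mathcal F$, the second averages to $2\kappa(B_t-H_t)$. $\square$

### 4.2 Wide nodes and the missed clusters

For $0\le\tau<2q^t$, call a client $j$ of stage $t$ *$\tau$-missed* if $q^t\delta_j>\tau$. Let

$$M_t(\tau)=\frac1{J_{t-1}}\sum_k\big|\{i\in N(k):\mathrm{dist}(i,X(k))\le\tau\}\big|,$$

where $k$ ranges over the wide nodes of stage $t$. Clearly $M_t(\tau)\le A_t$.

**Lemma 4.2** *For $0\le\tau<2q^t$, at least an $e^{-M_t(\tau)}-\epsilon$ fraction of the clients of stage $t$ are $\tau$-missed.*

**Proof.** For a wide node $k$ of stage $t$ and a $t$-region $Q$, let

$$Z(k,Q)=\{v\in V:\mathrm{dist}(x_k(Q,v),N(k))\le\tau\}.$$

The client $(k^s,Q)$ is $\tau$-missed exactly when the element $\mathrm{ind}(Q)+s$ lies in no $S_v$ with $v\in Z(k,Q)$. As $s$ varies, this element runs through $U$ once. By resistance, at least an $e^{-|Z(k,Q)|/r}-\epsilon$ fraction of these $n$ clients are $\tau$-missed.

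By Lemma 3.1(b), each facility of $N(k)$ is within distance $\tau$ of at most one site of $k$. Therefore $\sum_{k,Q}|Z(k,Q)|\le J_{t-1}M_t(\tau)$. There are $J_{t-1}/r$ pairs $(k,Q)$, so the average of $|Z(k,Q)|/r$ is at most $M_t(\tau)$. The lemma follows from Jensen's inequality. $\square$

The next lemma links consecutive stages. It says that a wide node can have facilities very close to its sites only if they were given credit at its parent.

**Lemma 4.3** *For every stage $t$, the average of $M_t(\tau)$ over $0\le\tau<2q^{t-1}$ is at most $H_{t-1}$.*

**Proof.** For $t=1$, we have $M_1(\tau)\le A_1=H_0$. For $t\ge2$, the average equals

$$\frac1{J_{t-1}}\sum_{k'}\ \sum_{i\in N(k')}\left(1-\frac{\mathrm{dist}(i,X(k'))}{2q^{t-1}}\right)^+,$$

where $k'$ ranges over the wide nodes of stage $t$. Group the terms by the facility $i$ and the parent $k$ of $k'$, which is a narrow node of stage $t-1$. Only pairs with $i\in N(k)$ occur, since $N(k')\subseteq N(k)$.

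By Lemma 3.1, at most one site of $k$ is at distance less than $2q^{t-1}$ from $i$, and such a site belongs to exactly one child of $k$. So a group has at most one non-zero term. That term is at most $h_k(i)$, because $X(k')\subseteq X(k)$. Summing over the groups gives the bound $H_{t-1}$. $\square$

**Lemma 4.4** *For every stage $t$,*

$$qD_t\ \ge\ 2e^{-H_{t-1}}+2\kappa e^{-A_t}-2q\epsilon .$$

**Proof.** The quantity $q^tD_t$ is the integral, over $0\le\tau<2q^t$, of the fraction of clients of stage $t$ that are $\tau$-missed. By Lemma 4.2,

$$q^tD_t\ \ge\ \int_0^{2q^{t-1}}e^{-M_t(\tau)}\,d\tau+\int_{2q^{t-1}}^{2q^t}e^{-M_t(\tau)}\,d\tau-2q^t\epsilon .$$

By Jensen's inequality and Lemma 4.3, the first integral is at least $2q^{t-1}e^{-H_{t-1}}$. The second is over an interval of length $2\kappa q^{t-1}$, and its integrand is at least $e^{-A_t}$. Dividing by $q^{t-1}$ finishes the proof. $\square$

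### 4.3 Combining the stages

We now set the prices. For a rational $p>0$, let

$$a_1=2\kappa p+2\kappa,\qquad a_t=2\kappa p\ \ (t\ge2),\qquad b_t=2\kappa,\qquad c_t=1.\tag{5}$$

Then $\bar F=2\kappa(1+p)L+2\kappa$ and $\bar C=L$.

**Lemma 4.5** *With the prices (5), the cost of the solution is at least*

$$L\left(1+2\kappa\left(1+\ln\tfrac1\kappa\right)+2\kappa p\left(1+\ln\tfrac1p\right)-2q\epsilon\right).$$

**Proof.** Since $H_0=A_1$, the cost (3) equals

$$2\kappa H_0+\sum_{t=1}^L\big(C_t+2\kappa B_t+2\kappa pA_t\big).$$

Apply Lemma 4.1 and then Lemma 4.4 to each summand, and move each term $2\kappa H_{t-1}$ to stage $t$. This gives the lower bound

$$\sum_{t=1}^L\Big(1+2\big(e^{-H_{t-1}}+\kappa H_{t-1}\big)+2\kappa\big(e^{-A_t}+pA_t\big)-2q\epsilon\Big)+2\kappa H_L .$$

Now use $H_L\ge0$, and apply (1) with $\lambda=\kappa$ and with $\lambda=p$. $\square$

Comparing this with Lemma 3.2 gives our main result.

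**Theorem 4.6** *Let $\gamma\ge1$ and $0\le\beta<1+2\exp(e^{-\gamma}-\gamma)$. Unless P = NP, facility location with hierarchical facility costs has no polynomial-time $(\gamma,\beta)$-approximation, even on trees whose depth is bounded by a constant depending on $\gamma$ and $\beta$. In particular, the problem is NP-hard to approximate within any constant below $\alpha_h=1.5347\ldots$.*

**Proof.** First take $p=e^{-\gamma}$ and $\kappa=e^{p-\gamma}$, so that $\beta_h(\gamma)=1+2\kappa$. Apart from the error term $2q\epsilon$, the bound per stage in Lemma 4.5 is

$$1+2\kappa(1+\gamma-p)+2\kappa p(1+\gamma)\ =\ \beta_h(\gamma)+2\kappa(1+p)\gamma .$$

On the other hand,

$$\frac{\gamma\bar F+\beta\bar C}{L}\ =\ \beta+2\kappa(1+p)\gamma+\frac{2\kappa\gamma}{L}.$$

Since $\beta<\beta_h(\gamma)$, we can choose $L$ large and $\epsilon$ small so that the bound of Lemma 4.5 is strictly greater than $\gamma\bar F+\beta\bar C$. By continuity, this remains true when $p$ and $\kappa$ are replaced by nearby rationals.

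With these constants, every solution for an $\epsilon$-resistant system costs more than $\gamma\bar F+\beta\bar C$. For an exact system, Lemma 3.2 shows that a $(\gamma,\beta)$-approximation returns a solution of cost at most $\gamma\bar F+\beta\bar C$. Such an algorithm would distinguish the two cases of Lemma 2.1. The tree has $2L$ levels of internal nodes.

For the last statement, let $1\le\alpha<\alpha_h$. An $\alpha$-approximation is an $(\alpha_h,\alpha)$-approximation, and $\alpha<\alpha_h=\beta_h(\alpha_h)$. $\square$

### 4.4 Two levels of costs

The same lemmas apply to the service installation model of [14]. We use two stages and make the nodes of the second stage free.

**Theorem 4.7** *Metric facility location with service installation costs is NP-hard to approximate within $1.475$. This holds even if all opening costs are equal and the installation cost is the same for every service and every facility.*

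**Proof.** Take $L=2$, $\kappa=0.1$, $\epsilon=10^{-4}$, and

$$a_1=0.506,\qquad b_1=0.2,\qquad c_1=1,\qquad a_2=b_2=0,\qquad c_2=0.44 .$$

The nodes of stage 2 cost nothing, so we can delete them and attach their clients to the narrow node of stage 1 above them. The root now represents opening a facility, and its children are services of equal cost.

For an exact system, Lemma 3.2 gives a solution of cost at most $2.146$. For an $\epsilon$-resistant system, Lemmas 4.1 and 4.4, together with $H_0=A_1$, give

$$C_1+0.2B_1\ \ge\ 1+2.2e^{-A_1}+0.2H_1-2.2\epsilon,$$

$$C_2\ \ge\ 1+D_2\ \ge\ 1+\tfrac{2}{1.1}e^{-H_1}-2\epsilon .$$

So every solution costs at least

$$1.44+2.2\big(e^{-A_1}+0.23A_1\big)+0.8\big(e^{-H_1}+0.25H_1\big)-3.08\epsilon .$$

We apply (1), using $\ln(1/0.23)>1.4696$ and $\ln4>1.3862$. The cost is then more than

$$1.44+0.506\cdot2.4696+0.2\cdot2.3862-0.0004\ >\ 3.166\ >\ 1.475\cdot2.146 .$$

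The theorem follows from Lemma 2.1. $\square$

### 4.5 The integrality gap

The *configuration LP* is the fractional version of the set cover formulation in [15]. It has a non-negative variable for each facility $i$ and set $S$ of clients, priced at the facility and connection cost of serving $S$ from $i$. Each client must be covered with total weight one.

**Theorem 4.8** *The integrality gap of the configuration LP for facility location with hierarchical facility costs is at least $\alpha_h$. With two levels of costs, it is at least $1.475$.*

**Proof.** Let $|V|=\ell^2$ with $\ell\ge2$. Let $U$ consist of the $\ell$-element subsets of $V$, and let $S_v$ consist of those that contain $v$. This system is regular, with $r=\ell$.

A set $Z\subseteq V$ of size $z\ell$, where $z\le\ell-1$, leaves uncovered a fraction

$$\prod_{g=0}^{\ell-1}\left(1-\frac{z\ell}{\ell^2-g}\right)\ \ge\ \left(1-\frac z{\ell-1}\right)^{\ell}.$$

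The right side tends to $e^{-z}$ uniformly for $0\le z\le\ln(1/\epsilon)$, and for larger $z$ resistance requires nothing. So the system is $\epsilon$-resistant when $\ell$ is large.

Apply the construction to this system. Every cluster has $\ell$ members. For each facility $i$, put weight $1/\ell$ on the set of all clients whose cluster contains $i$. This covers each client with weight one, at total connection cost $\bar C$.

A node $k$ is paid for with weight at most $|X(k)|/\ell$. In stage $t$, this is $r$ per $t$-region for a wide node and one per $t$-region for a narrow node. As in Lemma 3.2, the LP value is at most $\bar F+\bar C$.

For any $1\le\alpha<\alpha_h$, the parameters from the proof of Theorem 4.6 make every integral solution cost more than $\alpha(\bar F+\bar C)$. The parameters of Theorem 4.7 do the same for $\alpha=1.475$ with two levels. $\square$

## 5 Conclusion

Unless P = NP, the ratio of Svitkina and Tardos cannot be improved below $1.5347\ldots$. Identical hierarchical costs are therefore strictly harder to approximate than plain opening costs, and the separation already appears with one level of services.

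A gap to the upper bound remains, and we do not claim that our constants are tight. We also do not know whether depth matters beyond the second level. Our bound is larger for deep trees than for two levels, but proving that the two thresholds differ would require a better algorithm for the two-level problem. Any ratio below $\alpha_h$ would suffice.
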